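# A converse of the min–max principle for functionals that are convex up to finite rank

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f=\Phi+\psi$ be the sum of a locally Lipschitz term and a convex, proper, lower semicontinuous term on a Hilbert space, and let $f$ satisfy the Cerami condition. Suppose that $\Phi$ becomes strongly convex on adding a quadratic form of finite rank, and that the domain of $\psi$ is unbounded along a weakly null sequence of directions. We prove that the infimum of the oscillations of the perturbations which remove all critical points and keep the Cerami condition lies between $\ell$ and $2\ell$, where $\ell$ is the supremum of the level gaps of linking pairs. The critical set may be unbounded. We then study elliptic variational–hemivariational inequalities at resonance, under a nonquadraticity condition, on a closed convex set containing the origin. They are solvable whenever an explicit compact subset of the recession cone does not have trivial shape. This is also necessary for solvability with every potential, provided that nonlocal potentials are admitted and the $H^1_0$ and $L^2$ norms are not equivalent on the cone.

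**Keywords** Nonsmooth critical point theory · Cerami condition · Linking · Variational–hemivariational inequalities · Resonance · Shape

**Mathematics Subject Classification** 58E05 · 49J35 · 49J40 · 57R80

## 1 Introduction

Since the mountain pass theorem of Ambrosetti and Rabinowitz [3], critical points of indefinite functionals have mostly been obtained from two ingredients: a compactness condition, and two linking sets on which the values of the functional are separated. Ghoussoub [17] gave this scheme a very general form. Chang [10], Szulkin [32], and Motreanu and Panagiotopoulos [25] developed it for nonsmooth functionals, up to sums $f=\Phi+\psi$ with $\Phi$ locally Lipschitz and $\psi$ convex. Livrea and Molica Bisci [22] studied such sums under the Cerami condition (briefly, (C)), with an application to an elliptic inequality at resonance.

These results give sufficient conditions, and they suggest two questions.

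(a) If $f$ separates no linking pair by more than a given amount, can a perturbation of comparable size remove all its critical points?

(b) In [22] the convex constraint must contain the span of the first eigenfunctions, so that a linking is available. On which convex sets is the resonant inequality solvable?

In (a) the perturbation has to preserve (C). Indeed, every continuous function on $\ell^2$ is a uniform limit of smooth functions without critical points [5]. The persistence of critical points is studied through the essential values of Degiovanni and Lancelotti [15] and the critical groups at infinity of Bartsch and Li [7]. In the opposite direction, Smale [30] and Reineck [28] cancel critical points in compact finite dimensional regions, under hypotheses on the dimension and the fundamental group. Optimal control of the size of the perturbation was obtained for functions on surfaces by Bauer, Lange and Wardetzky [8]. We know of no such estimate in infinite dimensions, even for smooth functionals.

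As for (b), the use of (C) at resonance goes back to Bartolo, Benci and Fortunato [6], and the nonquadraticity condition to Costa and Magalhães [12]. Noncoercive inequalities were treated by recession methods in [1], and asymptotically linear ones in [21]. For equations with jumping nonlinearities, Dancer [13] used the homotopy index, while Perera and Schechter [27] considered resonance with respect to the Fučík spectrum. We are not aware of a necessary and sufficient condition that allows arbitrary resonance.

This paper answers both questions under the structural assumptions described in the abstract. Section 2 reduces $f$ to a function on a whole Euclidean space, so that the constraint disappears. In Sect. 3 we prove that
$$\ell(f)\le\omega(f)\le2\ell(f),$$
where $\ell(f)$ is the supremum of the linking gaps and $\omega(f)$ is the cost of removing all critical points (Theorem 3.1). No homogeneity, nondegeneracy or bound on the critical set is needed. The convexity assumption covers elliptic problems with a one-sided Lipschitz nonlinearity, but not those of Ambrosetti–Rabinowitz type. Section 4 shows that solvability at resonance is governed by the shape, in Borsuk's sense, of a compact subset of the recession cone (Theorem 4.1). The existence half applies to the inequality of [22], with a merely measurable nonlinearity (Theorem 4.2). The converse half uses potentials that depend on finitely many Fourier coefficients, and it requires that the $H^1_0$ and $L^2$ norms be inequivalent on the cone.

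## 2 Some preliminaries

Throughout, $X$ is a real Hilbert space. For a locally Lipschitz function $\Phi$, the symbols $\Phi^0$ and $\partial\Phi$ denote Clarke's directional derivative and gradient [11]. A function is *strongly convex* if it stays convex after subtracting $\nu\|\cdot\|^2$ for some $\nu>0$. A set $B$ *contracts in* $O\supseteq B$ if the inclusion is homotopic to a constant. Contractible spaces are nonempty.

We work in the setting of [22, 25]:

$(\mathrm H_f)$ $f=\Phi+\psi$, with $\Phi:X\to\mathbb R$ locally Lipschitz and $\psi:X\to\mathbb R\cup\{+\infty\}$ convex, proper and lower semicontinuous.

Write $D_\psi=\{\psi<+\infty\}$, $f_a=\{f\le a\}$ and, for $u\in D_\psi$,
$$Df(u,v)=\Phi^0(u;v-u)+\psi(v)-\psi(u).$$
The point $u$ is *critical* if $Df(u,v)\ge0$ for all $v\in X$. A *Cerami sequence* is a sequence $\{u_k\}\subseteq D_\psi$ on which $f$ is bounded and for which
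$$(1+\|u_k\|)\,Df(u_k,v)\ge-\epsilon_k\|v-u_k\|\quad\forall v\in X,\qquad\epsilon_k\to0^+.$$
Condition (C) says that every Cerami sequence has a convergent subsequence. A locally Lipschitz perturbation of $f$ is always regarded as a part of $\Phi$.

The first statement is a form of the deformation lemma. The use of the epigraph is borrowed from [16].

**Proposition 2.1** *If $f$ satisfies $(\mathrm H_f)$ and (C) and has no critical point, then $f_a$ is contractible for every $a\in\mathbb R$.*

*Proof* The limit of a convergent Cerami sequence is critical, because $\Phi^0$ is upper semicontinuous and $\psi$ is lower semicontinuous. So there are no Cerami sequences. Hence there is a continuous $\delta:\mathbb R\to\,]0,+\infty[$ such that each $u\in D_\psi$ admits a $v$ with $(1+\|u\|)Df(u,v)<-\delta(f(u))\|v-u\|$.

Let $\mathcal E\subseteq X\times\mathbb R$ be the epigraph of $\psi$, and let $\hat f(u,t)=\Phi(u)+t$. For every $z=(u,t)\in\mathcal E$ there is $(v,s)\in\mathcal E$ with
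$$\Phi^0(u;v-u)+s-t+\delta(\hat f(z))\frac{\|v-u\|}{1+\|u\|}<0.\tag{1}$$
Indeed, take $(u,\psi(u))$ if $t>\psi(u)$, and $(v,\psi(v))$ with $v$ as above otherwise. The left side of (1) is upper semicontinuous in $z$ and convex in $(v,s)$. A partition of unity thus gives a locally Lipschitz map $p$, from a neighbourhood of $\mathcal E$ into $\mathcal E$, such that (1) holds with $(v,s)=p(z)$.

A solution of $\dot z=p(z)-z$ starting in $\mathcal E$ stays there, since
$$z(\tau)=e^{-\tau}z(0)+\int_0^\tau e^{r-\tau}p(z(r))\,dr.$$
By (1), $\hat f$ decreases strictly along it. Suppose that $\hat f$ is bounded below on a maximal forward orbit. Then (1) gives $\int\|\dot u\|/(1+\|u\|)\,d\tau<+\infty$. So $u$ is bounded, has finite length, and converges. The component $t=\hat f-\Phi(u)$ converges as well. The orbit is therefore global and tends to a fixed point of $p$ in $\mathcal E$, which (1) excludes.

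Thus $\hat f\to-\infty$ along every orbit, and the entrance time into $\{\hat f\le a\}$ is continuous. It follows that $\mathcal E\cap\{\hat f\le a\}$ is a retract of the convex set $\mathcal E$. Finally, the map $u\mapsto(u,a-\Phi(u))$ and the projection onto $X$ exhibit $f_a$ as a retract of that set. □

Our structural assumptions are the following.

$(\mathrm a_1)$ *There is a bounded linear map $P_0:X\to\mathbb R^m$ such that $\Phi+|P_0\cdot|^2$ is strongly convex.*

$(\mathrm a_2)$ *There are $v_k\in D_\psi$ with $\|v_k\|\to+\infty$ and $v_k/\|v_k\|\rightharpoonup0$.*

When $\psi$ is finite, $(\mathrm a_2)$ only says that $X$ is infinite dimensional. We may suppose $m\ge2$. From now on
$$n=2m+3,\qquad y=(y',y'')\in\mathbb R^m\times\mathbb R^{m+3}=\mathbb R^n.$$

Given a continuous $\phi:\mathbb R^n\to\mathbb R$, call a closed set $E$ *slim* if $E\cap\phi^{-1}(I)$ is compact for every compact interval $I$. Finite unions of slim sets are slim, and each slim set has a slim neighbourhood. Adding a bounded continuous function to $\phi$ does not change this notion.

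The next result is a saddle point reduction in the spirit of Amann [2]. We tilt the projection so that the reduced function is finite everywhere.

**Proposition 2.2** *Let $(\mathrm H_f)$, $(\mathrm a_1)$ and $(\mathrm a_2)$ hold. There is a bounded linear map $P=(P',P''):X\to\mathbb R^n$ such that*
$$P(D_\psi)=\mathbb R^n,\qquad\Phi+|P'\cdot|^2\ \text{ is strongly convex}.\tag{2}$$
*For any such $P$, the function $\phi(y)=\inf\{f(u):Pu=y\}$ has the following properties.*

$(\mathrm i_1)$ *The infimum is attained at a unique point $U(y)$, the map $U$ is continuous, and $\phi+|y'|^2$ is strongly convex.*

$(\mathrm i_2)$ *If $j\in C^1(\mathbb R^n)$ and $u$ is critical for $f+j\circ P$, then $-\nabla j(Pu)\in\partial\phi(Pu)$.*

$(\mathrm i_3)$ *If $f$ satisfies (C), then for every compact interval $I$ there are $R,\delta>0$ such that*
$$|y|\,|\eta|\ge\delta\quad\text{whenever }|y|\ge R,\ \phi(y)\in I,\ \eta\in\partial\phi(y).\tag{3}$$

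$(\mathrm i_4)$ *If $f$ satisfies (C) and $j\in C^1(\mathbb R^n)$ is bounded and has slim support, then $f+j\circ P$ satisfies (C).*

*Proof* Put $\bar P=(P_0,0)$ and $w_k=v_k/\|v_k\|$, and fix $\epsilon>0$. Since $w_k\rightharpoonup0$, after passing to a subsequence we have
$$\Big\|\sum c_kw_k\Big\|^2\ge\frac12\sum c_k^2\ \text{ for all finite sums},\qquad\sum_k\Big(|\bar Pw_k|+\frac k{\|v_k\|}\Big)^2<\epsilon^2.$$
Choose points $y_k$ with $|y_k|\le k$ whose convex hull is $\mathbb R^n$. Define $Tw_k=y_k/\|v_k\|-\bar Pw_k$, and let $T=0$ on the orthogonal complement of the $w_k$. Then $\|T\|\le\sqrt2\,\epsilon$, and $P=\bar P+T$ sends $v_k$ to $y_k$. For small $\epsilon$ we obtain (2).

The function $\Psi=f+|P'\cdot|^2$ is strongly convex and lower semicontinuous, so $U$ is well defined. For $c=\phi+|y'|^2$ and $t\in[0,1]$,
$$c(ty_1+(1-t)y_2)\le tc(y_1)+(1-t)c(y_2)-\nu t(1-t)\|U(y_1)-U(y_2)\|^2.$$
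Hence $c$ is finite and strongly convex, and so continuous. The same inequality now gives the continuity of $U$. This proves $(\mathrm i_1)$.

By (2), $\Phi^0$ is the ordinary directional derivative of $\Phi$. Let $y=Pu$ and $\eta\in\mathbb R^n$. The condition
$$Df(u,v)\ge\eta\cdot P(v-u)\quad\forall v\in X$$
then means that $P^*(\eta+2(y',0))\in\partial\Psi(u)$. This is equivalent to $u=U(y)$ and $\eta\in\partial\phi(y)$, whence $(\mathrm i_2)$. Since $(\partial\Psi)^{-1}$ is Lipschitz, it also gives $\|U(y)\|\le\mathrm{const}\,(1+|y|+|\eta|)$. If (3) failed along a sequence $\{y_k\}$, then $\{U(y_k)\}$ would be a Cerami sequence tending to infinity. This proves $(\mathrm i_3)$.

Finally, let $\{u_k\}$ be a Cerami sequence for $f+j\circ P$, and put $y_k=Pu_k$. Testing with $v=U(y_k)$ gives
$$-\epsilon_k\|U(y_k)-u_k\|\le\phi(y_k)-f(u_k)-\nu\|U(y_k)-u_k\|^2.$$
As $\phi(y_k)\le f(u_k)$, both $U(y_k)-u_k$ and $f(u_k)-\phi(y_k)$ tend to zero. In particular $\{\phi(y_k)\}$ is bounded. If $|y_k|\to+\infty$ along a subsequence, then eventually $\nabla j(y_k)=0$ along it, which contradicts (C) for $f$. So a subsequence of $\{y_k\}$ has a limit $y$, and along it $u_k\to U(y)$. □

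**Lemma 2.1** *Let $\phi+|y'|^2$ be strongly convex on $\mathbb R^n$, and let $a<b$ be continuous functions on an open set $O\subseteq\mathbb R^m$. Then the inclusion*
$$\{y'\in O,\ a(y')<\phi(y)<b(y')\}\subseteq\{y'\in O,\ \phi(y)<b(y')\}$$
*induces bijections on $\pi_i$ for $i\le m+1$.*

*Proof* The minimum point $z(y')$ and the minimum value $\phi_0(y')$ of $\phi(y',\cdot)$ are continuous in $y'$. On each ray from $z(y')$ the function increases strictly to $+\infty$. Therefore
$$(y',z(y')+r\theta)\mapsto(y',(\phi-\phi_0)\theta),\qquad r\ge0,\ |\theta|=1,$$
is a homeomorphism which turns $\phi$ into $\phi_0(y')+|y''|$. The subspace $\{y''=0\}$ has codimension $m+3$, so deleting it from an open set does not affect $\pi_i$ for $i\le m+1$. After the deletion, both sets are bundles of open intervals over $\{y'\in O:\phi_0<b\}\times S^{m+2}$, and the inclusion is a homotopy equivalence. □

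Corners of $\phi$ may come from $\psi$, and then they cannot simply be subtracted by changing $\Phi$. The following lemma avoids this difficulty.

**Lemma 2.2** *Let $\phi+|y'|^2$ be convex on $\mathbb R^n$. Let $w$ be locally Lipschitz, with $0\notin\partial w(y)$ for all $y$ and $w=\phi$ outside a closed set $E$. Given a neighbourhood $E'$ of $E$ and $\epsilon\in\,]0,1[$, there is $j\in C^\infty(\mathbb R^n)$, supported in $E'$, such that $|\phi+j-w|\le\epsilon$ and $-\nabla j(y)\notin\partial\phi(y)$ for all $y$.*

*Proof* Take a smooth field $\zeta$ with $w^0(y;\zeta(y))<-2$ everywhere. Let $w_\tau$ and $\phi_\tau$ be mollifications of radius $\tau^2$, and put
$$J_\tau(y)=w_\tau(y)-\phi_\tau(y+\tau\zeta(y)).$$
If $\eta\in\partial\phi(y)$ and $\bar\eta\in\partial\phi(y+\tau\zeta(y)+x)$ with $|x|\le\tau^2$, convexity gives
$$(\bar\eta-\eta)\cdot(\tau\zeta+x)\ge-2|\tau\zeta+x|^2.$$
Hence $(\eta-\bar\eta)\cdot\zeta\le O(\tau)$, locally uniformly in $y$. So on each compact set $J_\tau\to w-\phi$ uniformly and, for small $\tau$,
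$$(\eta+\nabla J_\tau(y))\cdot\zeta(y)<-1\quad\forall\eta\in\partial\phi(y).\tag{4}$$

Let $\{\rho_i\}_{i\ge1}$ be a locally finite smooth partition of unity whose supports are compact and either miss $E$ or lie in $E'$. If $\operatorname{supp}\rho_i$ misses $E$, put $j_i=0$. Otherwise put $j_i=J_\tau$ with $\tau$ small. In both cases we can arrange that, on $\operatorname{supp}\rho_i$, the function $j_i$ satisfies (4) and
$$|j_i-w+\phi|\,(1+|\nabla\rho_i\cdot\zeta|)\le2^{-i}\epsilon.$$
Set $j=\sum\rho_ij_i$. Then $|\phi+j-w|\le\epsilon$. Since $\sum\nabla\rho_i=0$, we also have $(\eta+\nabla j)\cdot\zeta\le-1+\epsilon<0$ for all $\eta\in\partial\phi(y)$. □

A compact metric space has *trivial shape* if it is nonempty and every continuous map from it into an open subset of a Euclidean space is homotopic to a constant. This property passes to retracts. If a compact subset of a sphere has it, then each neighbourhood of the set contains a smaller one that contracts in it.

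We shall use three classical theorems.

**Theorem 2.1** ([18]; see also [4]) *If $c:\mathbb R^n\to\mathbb R$ is strongly convex and $\epsilon:\mathbb R^n\to\,]0,+\infty[$ is continuous, there is a convex $\tilde c\in C^\infty(\mathbb R^n)$ with $|\tilde c-c|<\epsilon$.*

**Theorem 2.2** (s-cobordism theorem [19, 24]; cf. [29, Chap. 6] for the relative form) *Let $W$ be a compact connected smooth cobordism of dimension at least six from $V$ to $V'$, with a given product structure near its lateral boundary $\partial V\times[0,1]$. Suppose that the inclusions of $V$ and $V'$ are homotopy equivalences and that the Whitehead torsion of $(W,V)$ vanishes. Then the product structure extends to a diffeomorphism $V\times[0,1]\to W$.*

**Theorem 2.3** (cellularity criterion [23], [14, Sect. 3.2], combined with [31]) *Let $d\ge5$ and let $Z\subset S^d$ be compact and of trivial shape. Suppose that every neighbourhood $O$ of $Z$ contains a neighbourhood $O'$ such that all loops in $O'\setminus Z$ are null-homotopic in $O\setminus Z$. Then $S^d\setminus Z$ is diffeomorphic to $\mathbb R^d$.*

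## 3 Removal of critical points

A nonempty compact set $B\subseteq X$ *links* a closed set $F$ if $B\cap F=\emptyset$ and $B$ does not contract in $X\setminus F$. In that case every continuous map of $\overline{\operatorname{conv}}\,B$ into $X$ which fixes $B$ meets $F$. This is the intersection property used in [22, Theorem 3.3].

If $f$ is unbounded below, put
$$\ell(f)=\sup\Big\{\Big(\inf_Ff-\sup_Bf\Big)^+:\ B\text{ links }F,\ \sup_Bf<+\infty\Big\},$$
with $\sup\emptyset=0$. If $f$ is bounded below, put $\ell(f)=+\infty$; this corresponds to minimization, that is, to $B=\emptyset$ and $F=X$. Next let
$$\omega(f)=\inf\Big\{\sup_Xh-\inf_Xh\Big\},$$
where $h$ ranges over the bounded locally Lipschitz functions such that $f+h$ satisfies (C) and has no critical point. If there is no such $h$, then $\omega(f)=+\infty$.

**Theorem 3.1** *Let $f$ satisfy $(\mathrm H_f)$, $(\mathrm a_1)$, $(\mathrm a_2)$ and (C). Then*
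$$\ell(f)\le\omega(f)\le2\ell(f).$$
*The upper bound remains true if only perturbations $h=j\circ P$ are allowed, with $P:X\to\mathbb R^n$ bounded and linear and $j\in C^\infty(\mathbb R^n)$.*

For these functionals, arbitrarily small perturbations can thus remove all critical points while keeping (C) if and only if $\ell(f)=0$. Likewise, every bounded perturbation which keeps (C) leaves a critical point if and only if $\ell(f)=+\infty$.

The lower bound is the min–max principle. For the upper bound we insert a contractible domain between sublevel sets at distance about $\ell(f)$, and then show that the region between consecutive domains is a product. The insertion uses handle exchanges as in [9]. A factor two of similar origin occurs in the comparison of homotopy interleavings in [20].

In the next two lemmas $\phi\in C^\infty(\mathbb R^n)$ is unbounded below, $\phi+|y'|^2$ is strongly convex, (3) holds, and for some $\gamma>0$
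$$\text{every compact subset of }A_t:=\{\phi\le t\}\text{ contracts in }\{\phi<t+\gamma\},\quad\forall t\in\mathbb R.\tag{5}$$

By (3) and Sard's theorem, the critical values of $\phi$ form a closed null set. Let $a<b$ be regular values. Outside a ball, the field $\nabla\phi/|\nabla\phi|^2$ grows at most linearly on the strip $\phi^{-1}([a,b])$. Its flow therefore identifies the complement of a compact subset of the strip with $(\partial A_a\setminus L)\times[a,b]$, where $L$ is compact and $\phi$ is the second coordinate. We call this the *product structure at infinity*. Consequently $A_b$ arises from $A_a$, up to homotopy, by attaching finitely many cells. If $[a,b]$ contains no critical value, the whole strip is a product.

**Lemma 3.1** *For every regular value $a$ there is a closed, smoothly bounded, contractible domain $Y$ such that $A_a\subseteq Y\subseteq\{\phi<a+\gamma\}$, the set $Y\setminus A_a$ is bounded, and $\partial Y$ is connected and simply connected.*

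*Proof* Put $O=\{\phi<a+\gamma\}$ and take a regular value $a'<a-\gamma$. The set $A_a$ arises from the nonempty set $A_{a'}$ by attaching finitely many cells, and compact subsets of $A_{a'}$ contract in $A_a$. Hence $A_a$ has finitely many components, each with a finitely generated fundamental group. Its reduced homology injects into $H_*(A_a,A_{a'})$ and is finitely generated too. Moreover $A_a$ is homotopy equivalent to its interior, and hence, by convexity in $y''$, to an open subset of $\mathbb R^m$.

Attach finitely many cells of dimensions one and two to make $A_a$ connected and simply connected. By Hurewicz's theorem, finitely many further cells of dimension at most $m$ make it $(m-1)$-connected. The result has the homotopy type of a complex of dimension at most $m$, so its $m$-th homology group is free of finite rank. Attaching $(m+1)$-cells along a basis gives a contractible space.

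All these cells are attached over a compact part of $A_a$, which contracts in $O$ by (5). By the homotopy extension property, the inclusion $A_a\to O$ extends over them.

We now replace the cells, one at a time, by handles inside $O$. Suppose that $Y$ is a closed smooth domain with $A_a\subseteq Y\subseteq O$ and $Y\setminus A_a$ bounded, and that:

- the pair $(Y,\partial Y)$ is $(m+1)$-connected;
- the inclusion $Y\to O$ extends to a contractible space $Y\cup e_1\cup\dots\cup e_s$, where the cells have dimensions between $1$ and $m+1$.

This holds for $Y=A_a$. Indeed, the first property follows from Lemma 2.1, applied to the levels $a-\epsilon$ and $a$ with $[a-\epsilon,a]$ free of critical values.

The cell $e_1$ defines a map $(D^r,S^{r-1})\to(O,Y)$ with $r\le m+1$. Up to homotopy, $Y$ is obtained from $\partial Y$ by attaching cells of dimension at least $m+2$. Hence $(O,O\setminus\operatorname{int}Y)$ is $(m+1)$-connected as well. We can thus deform our map, through maps of pairs, into $(O\setminus\operatorname{int}Y,\partial Y)$. Since $n\ge2r+1$, we can further make it a smooth embedding which meets $\partial Y$ transversally and exactly along $S^{r-1}$.

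Add to $Y$ a tubular neighbourhood of this disc and round the corners. The new domain $Y_1$ is homotopy equivalent to $Y\cup e_1$, compatibly up to homotopy with the maps into $O$. So it has the second property with $s-1$ cells.

For the first property, let $H$ be the union of the handle and an inner collar of $\partial Y$. The pair $(Y_1,H)$ is $(m+1)$-connected because $(Y,\partial Y)$ is. Also, $H$ arises from a collar of $\partial Y_1$ by attaching one handle of index $n-r\ge m+2$. Therefore $(Y_1,\partial Y_1)$ is $(m+1)$-connected.

After finitely many steps the domain is contractible. The first property then shows that its boundary is connected and simply connected. □

**Lemma 3.2** *For every $\epsilon>0$ there is a locally Lipschitz function $w$, equal to $\phi$ outside a slim set, such that $0\notin\partial w(y)$ for all $y$ and*
$$-\epsilon\le\phi-w\le2\gamma+\epsilon.$$

*Proof* Choose regular values $a_i$, $i\in\mathbb Z$, with $\gamma<a_{i+1}-a_i<\gamma+\epsilon/2$. Let $Y_i$ be given by Lemma 3.1 for $a=a_i$, so that $Y_i\subseteq\operatorname{int}Y_{i+1}$. Fix $i$ and put
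$$S=Y_{i+1}\setminus\operatorname{int}Y_i,\qquad M=\partial Y_i,\qquad M'=\partial Y_{i+1},\qquad I=[a_i,a_{i+1}].$$
The manifold $S$ is connected, and it is simply connected by van Kampen's theorem. By excision, $H_*(S,M)=0$.

Outside a compact set, $S$ coincides with $\phi^{-1}(I)$. For every sufficiently large compact connected smooth domain $V\subseteq M$, the product structure at infinity therefore gives
$$S=W\cup\big(\overline{M\setminus V}\times I\big),$$
where $W$ is a compact cobordism from $V$ to some $V'\subseteq M'$, with lateral boundary $\partial V\times I$. By excision and Poincaré–Lefschetz duality,
$$H_*(S,M')\cong H_*(W,V')\cong H^{n-*}(W,V)\cong H^{n-*}(S,M)=0.$$
So the inclusions of both $M$ and $M'$ in $S$ are homotopy equivalences.

We enlarge $V$ twice. Since $S$ deforms onto $M\cup W$, there is a strong deformation retraction of $M\cup W$ onto $M$. It moves $W$ within $V_1\cup W$ for every sufficiently large compact connected smooth domain $V_1\subseteq M$. The corresponding cobordism $W_1$ deforms onto $V_1\cup W$, and hence onto $V_1$. The same argument applies at the upper end, so $W_1$ is an h-cobordism if $V_1$ is large.

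Since $M$ is simply connected, there is a larger domain $V_2$ such that $\pi_1(V_1)\to\pi_1(V_2)$ is trivial. The h-cobordism $W_2$ is the union of $W_1$ and a product, so its torsion is the image of that of $W_1$. This image vanishes, because the Whitehead group of the trivial group is zero.

Theorem 2.2 now gives smooth coordinates $(x,t)\in M\times I$ on $S$, with $t=\phi$ whenever $x\notin V_2$. Observe that $a_i\le\phi\le a_{i+2}$ on $S$, and $\phi\ge a_{i+1}$ on $M'$. By compactness, there is $t_0<a_{i+1}$ such that $\phi\ge a_{i+1}-\epsilon$ on $V_2\times[t_0,a_{i+1}]$. Take an increasing diffeomorphism $\kappa$ of $I$ with $\kappa(t)\le t$ and $\kappa(t_0)\le a_i+\epsilon$. Take also $\vartheta\in C_c^\infty(M,[0,1])$ equal to one on $V_2$. Define on $S$
$$w=(1-\vartheta(x))\,t+\vartheta(x)\,\kappa(t).$$
Then $\partial w/\partial t>0$, and $w=\phi$ outside a compact set. Moreover $a_i\le w\le\phi+\epsilon$, which gives the required bounds.

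We have $w=a_i$ on $M$ and $w=a_{i+1}$ on $M'$. As $i$ varies, these functions thus fit together to a locally Lipschitz function on $\mathbb R^n$. At a point of $\partial Y_i$ both one-sided gradients are positive multiples of the outer normal, so $0\notin\partial w$ there as well. □

*Proof of Theorem 3.1* Suppose that $0\le h\le d$, and that $f+h$ satisfies (C) and has no critical point. By Proposition 2.1, $f$ is unbounded below. Let $B$ link $F$, with $a=\sup_Bf<+\infty$. Then
$$B\subseteq(f+h)_{a+d}\subseteq f_{a+d}.$$
The middle set is contractible, so it meets $F$. Hence $\inf_Ff\le a+d$. This proves $\ell(f)\le\omega(f)$, using only $(\mathrm H_f)$.

Now let $\ell(f)<\gamma<+\infty$ and $\epsilon\in\,]0,1[$. Take $P,\phi,U$ from Proposition 2.2. The function $\phi$ is unbounded below and satisfies (3). It also satisfies (5). Indeed, for a nonempty compact set $L\subseteq\{\phi\le t\}$, put
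$$B=U(L),\qquad F=\{u\in X:\phi(Pu)\ge t+\gamma\}.$$
Then $f\le t$ on $B$ and $f\ge t+\gamma$ on $F$. So $B$ does not link $F$, and it contracts in $X\setminus F$. Applying $P$ gives (5).

We next smooth $\phi$. By (3) and a partition of unity, there are a slim set $E_0$ and a smooth field $\xi$ on its complement such that
$$\eta\cdot\xi(y)>1\quad\forall\eta\in\partial\phi(y),$$
and $|\xi(y)|/(1+|y|)$ is bounded on every strip. Let $E_1$ be a slim neighbourhood of $E_0$.

When convex functions converge locally uniformly, their subgradients are locally uniformly bounded and accumulate only at subgradients of the limit. Hence Theorem 2.1, applied to $\phi+|y'|^2-\nu|y|^2$ with $\nu$ small, gives $\tilde\phi\in C^\infty$ such that $\tilde\phi+|y'|^2$ is strongly convex, $|\tilde\phi-\phi|<\epsilon$, and
$$\nabla\tilde\phi\cdot\xi>1,\qquad|\tilde\phi-\phi|\,(1+4|\nabla\tilde\phi|)\,|\xi|<1\qquad\text{outside }E_1.\tag{6}$$
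Thus $\tilde\phi$ satisfies (3), and it satisfies (5) with $\gamma+2\epsilon$. Lemma 3.2 provides a function $\tilde w$, equal to $\tilde\phi$ outside a slim set $E_2\supseteq E_1$.

Choose $\vartheta\in C_c^\infty(]-1,1[)$ with $\vartheta\ge0$, $|\vartheta'|\le2$ and $\sum_{i\in\mathbb Z}\vartheta(\cdot-i)=1$. Choose $\rho_i\in C_c^\infty(\mathbb R^n,[0,1])$ with $|\nabla\rho_i|\le1$ and $\rho_i=1$ near $E_2\cap\{|\tilde\phi-i|\le1\}$. Put
$$\rho=\sum_i\vartheta(\tilde\phi-i)\rho_i,\qquad w=\phi+\rho\,(\tilde w-\phi).$$
The function $\rho$ has slim support, equals one near $E_2$, and satisfies $|\nabla\rho|\le1+4|\nabla\tilde\phi|$.

Near $E_2$ we have $w=\tilde w$. Outside $E_2$, each element of $\partial w$ has the form
$$(1-\rho)\eta+\rho\nabla\tilde\phi+(\tilde\phi-\phi)\nabla\rho,\qquad\eta\in\partial\phi,$$
and its product with $\xi$ is positive by (6). So $w$ has no critical point. It equals $\phi$ outside a slim set, and $-2\epsilon\le\phi-w\le2\gamma+6\epsilon$.

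Lemma 2.2 now gives $j\in C^\infty$, with slim support and oscillation at most $2\gamma+10\epsilon$, such that $-\nabla j\notin\partial\phi$ everywhere. By $(\mathrm i_2)$ and $(\mathrm i_4)$, the functional $f+j\circ P$ has no critical point and satisfies (C). It remains to let $\epsilon\to0$ and $\gamma\to\ell(f)$. □

*Remark 3.1* Hypothesis $(\mathrm a_2)$ cannot be omitted. Following Newman [26], embed in $S^5$ a finite acyclic 2-complex which is not simply connected. Its complement is acyclic and simply connected, hence contractible. Let $\chi\in C^\infty(S^5)$ have zero as a regular value, with $\{\chi\ge0\}$ a regular neighbourhood of the complex.

On $X=\mathbb R^6$, with $\psi=0$, the function $f(x)=|x|^2\chi(x/|x|)$ satisfies $(\mathrm a_1)$ and (C). All its sublevel sets are contractible, so $\ell(f)=0$. On the other hand, the dilates of the complex link $\{f\le0\}$. Hence $\omega(f)=\omega(-f)\ge\ell(-f)=+\infty$.

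We do not know whether the constant 2 in Theorem 3.1 is optimal.

## 4 An application

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded domain, and let $X=H_0^1(\Omega)$ with $\|u\|=\|\nabla u\|_2$. Denote by $\lambda_1<\lambda_2\le\cdots$ the Dirichlet eigenvalues of $-\Delta$. Fourier coefficients refer to the corresponding eigenfunctions.

Fix $\alpha,\beta\in\mathbb R$ and a closed convex set $K\subseteq X$ with $0\in K$. Its recession cone is $K_\infty=\bigcap_{t>0}tK$. With $u^\pm=\max\{\pm u,0\}$, put
$$q(u)=\tfrac12\big(\|u\|^2-\alpha\|u^+\|_2^2-\beta\|u^-\|_2^2\big),$$
$$\Sigma=\{u\in K_\infty:\ \|u\|_2=1,\ q(u)\le0\}.$$
We give $\Sigma$ the topology of $L^2(\Omega)$, in which it is compact. For a locally Lipschitz $J:X\to\mathbb R$, consider the problem

$(\mathrm P_J)$ Find $u\in K$ such that, for all $v\in K$,
$$\int_\Omega\nabla u\cdot\nabla(v-u)\,dx-\int_\Omega(\alpha u^+-\beta u^-)(v-u)\,dx+J^0(u;v-u)\ge0.$$

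No restriction is placed on the solutions of the homogeneous inequality on $K_\infty$. For instance, when $K=X$, the pair $(\alpha,\beta)$ may be any point of the Fučík spectrum.

We call $J$ *admissible* if the following conditions hold.

$(\mathrm j_1)$ If $u_k\rightharpoonup u$, then $\limsup_kJ^0(u_k;u-u_k)\le0$.

$(\mathrm j_2)$ For each $\epsilon>0$, the function $|J(u)|-\epsilon\|u\|^2$ is bounded above.

$(\mathrm j_3)$ If $\|u_k\|\to+\infty$ and $u_k/\|u_k\|\rightharpoonup v\ne0$ with $q(v)\le0$, then $J(u_k)\to-\infty$ and $2J(u_k)+J^0(u_k;-u_k)\to-\infty$.

These abstract the growth and nonquadraticity hypotheses of [22]; see Theorem 4.2.

**Theorem 4.1** *If $\Sigma$ does not have trivial shape, then $(\mathrm P_J)$ has a solution for every admissible $J$. Conversely, suppose that $\Sigma$ has trivial shape and that*
$$\sup\{\|u\|:u\in K_\infty,\ \|u\|_2=1\}=+\infty.\tag{7}$$
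*Then $(\mathrm P_J)$ has no solution for some admissible $J$ which is a $C^\infty$ function of finitely many Fourier coefficients.*

Condition (7) holds as soon as $K$ contains an infinite dimensional subspace, or all nonnegative test functions supported in some ball.

*Proof of the first assertion* Let $\psi$ be the indicator function of $K$, and let $f=(q+J)+\psi$. Its critical points are the solutions of $(\mathrm P_J)$.

Suppose that $\|u_k\|\to+\infty$ and $\sup_kf(u_k)<+\infty$. Along a subsequence, $u_k/\|u_k\|\rightharpoonup v\in K_\infty$. By $(\mathrm j_2)$ and the compact embedding in $L^2(\Omega)$,
$$\alpha\|v^+\|_2^2+\beta\|v^-\|_2^2\ge1\ge\|v\|^2.$$
Consequently
$$v\ne0,\qquad q(v)\le0,\qquad u_k/\|u_k\|_2\to v/\|v\|_2\in\Sigma\ \text{ in }L^2(\Omega).\tag{8}$$

We verify (C) by testing with zero, as in [22]. A Cerami sequence satisfies
$$-\epsilon_k\le Df(u_k,0)=-2f(u_k)+2J(u_k)+J^0(u_k;-u_k).$$
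By (8) and $(\mathrm j_3)$ it is bounded, so we may assume $u_k\rightharpoonup u\in K$. Testing with $u$ and using $(\mathrm j_1)$ gives $\limsup_k\|u_k\|\le\|u\|$. Hence $u_k\to u$.

Assume now that there is no solution. By Proposition 2.1, every $f_a$ is contractible. Since $f$ is bounded below on bounded sets, (8) shows that $\Sigma\ne\emptyset$.

Let $\varphi$ be a continuous map of $\Sigma$ into an open set $O\subseteq\mathbb R^d$. By Tietze's theorem it extends, with values in $O$, to the $\delta$-neighbourhood $\Sigma_\delta$ of $\Sigma$ in $L^2(\Omega)$, for some $\delta>0$. By (8), the normalization $\mathbf n(u)=u/\|u\|_2$ maps $f_a$ into $\Sigma_\delta$ if $a$ is sufficiently negative. Fix such an $a$.

For large $\mu$ and $u\in\Sigma$, the function $q+\mu\|\cdot-u\|_2^2$ is strongly convex on $X$. Its minimum point $p_\mu(u)$ on $K_\infty$ defines a continuous map $\Sigma\to X$, and
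$$q(p_\mu(u))+\mu\|p_\mu(u)-u\|_2^2\le q(u)\le0.$$
Since $q\ge-\mathrm{const}\,\|\cdot\|_2^2$, we get $\|p_\mu(u)-u\|_2\to0$ uniformly as $\mu\to+\infty$. For large $\mu$, the map $\pi=\mathbf n\circ p_\mu$ is therefore continuous into $X$, takes its values in $\Sigma$, and is linearly homotopic to the identity within $\Sigma_\delta$.

By $(\mathrm j_3)$ and compactness, $R\pi(\Sigma)\subseteq f_a$ for large $R$. Thus $\varphi$ is homotopic to $\varphi\circ\mathbf n\circ(R\pi)$, which factors through the contractible set $f_a$. So $\Sigma$ has trivial shape. □

*Proof of the second assertion* We divide the construction into three steps.

*Step 1: reduction.* Let $\mu>\max\{|\alpha|,|\beta|\}$ and choose $m\ge2$ with $\lambda_{m+1}\ge2\mu$. If $\Pi_m$ is the projection onto the first $m$ eigenfunctions, then $q+\frac\mu2\|\Pi_m\cdot\|_2^2-\frac14\|\cdot\|^2$ is convex. Hence $q$ satisfies $(\mathrm a_1)$. By (7), the indicator function of $K_\infty$ satisfies $(\mathrm a_2)$.

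Proposition 2.2 gives $P$ such that $P(K_\infty)=\mathbb R^n$ and $q+|P'\cdot|^2$ is strongly convex. Both properties survive small changes of $P$. For the first, this is because it only requires that zero be interior to the convex hull of finitely many points of $P(K_\infty)$. So we may assume that $Pu$ depends on finitely many Fourier coefficients.

Let $\phi$ and $\phi_\infty$ be the reductions of $q$ on $K$ and on $K_\infty$. By homogeneity and strong convexity,
$$q(u)+|P'u|^2\ge\nu\|u\|^2,\qquad\phi_\infty(y)+|y'|^2\ge\nu|y|^2\tag{9}$$
for some $\nu>0$. The number $t^{-2}\phi(ty)$ is the minimum of $q$ on $\{u\in K/t:Pu=y\}$. By (9), weak compactness and the inclusion $K_\infty\subseteq K/t$, it tends to $\phi_\infty(y)$ as $t\to+\infty$. All these functions become convex on adding $|y'|^2$. Therefore, along a subsequence,
$$\eta_k/|y_k|\to\eta\in\partial\phi_\infty(\theta)\quad\text{if }\ |y_k|\to+\infty,\ \ y_k/|y_k|\to\theta,\ \ \eta_k\in\partial\phi(y_k).\tag{10}$$
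In particular there is $A>0$ with $|\eta|\le A(1+|y|)$ for all $y$ and all $\eta\in\partial\phi(y)$.

Put $Z=\{\theta\in S^{n-1}:\phi_\infty(\theta)\le0\}$. The map $u\mapsto Pu/|Pu|$ sends $\Sigma$ to $Z$, and the normalized minimum point from $(\mathrm i_1)$ is a continuous right inverse. So $Z$ has trivial shape.

By (9), the sets $O_\epsilon=\{\theta\in S^{n-1}:\phi_\infty(\theta)<\epsilon|\theta'|^2\}$ form a basis of neighbourhoods of $Z$. Apply Lemma 2.1 to the cones over these sets, with $a=0$ and $b=\epsilon|y'|^2$ on $\mathbb R^m\setminus\{0\}$. It shows that $O_\epsilon\setminus Z\to O_\epsilon$ is injective on fundamental groups. Since a smaller neighbourhood of $Z$ contracts in $O_\epsilon$, Theorem 2.3 applies. It gives a diffeomorphism $\Theta:S^{n-1}\setminus Z\to\mathbb R^{n-1}$. By the uniqueness of embedded discs up to isotopy and reflection, we may suppose that $|\Theta(\theta)|^2=1-\theta\cdot e$ near the point $e=\Theta^{-1}(0)$.

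*Step 2: homogeneous perturbations.* Let $L$ bound the elements of $\partial\phi_\infty$ on the sphere. Compose $|\Theta|^2$ with a sufficiently steep increasing function. We obtain a smooth proper $\tau:S^{n-1}\setminus Z\to[0,+\infty[$ and a large $\Lambda$ such that $\tau=\Lambda(1-\theta\cdot e)$ on the spherical cap $\{\tau\le2\}$, and
$$\phi_\infty\,|\nabla\tau|>L\quad\text{on }\{\tau\ge1\}.\tag{11}$$
This is possible because $|\nabla\tau|\ge\sqrt\Lambda$ on $\{1\le\tau\le2\}$, while $|\Theta|^2$ has compact level sets and no critical point other than $e$. Set $\tau=+\infty$ on $Z$.

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $]-\infty,0]$, equal to $\exp(1-1/t)$ on $]0,1]$, and constant on $[2,+\infty[$. Then $\chi'\ge\chi$ on $[0,1]$. Take a smooth positive function $\varepsilon(\sigma)$, decreasing to zero as $\sigma\to+\infty$, which exceeds $\phi_\infty$ on $\{\tau\ge\sigma\}$. Fix $M>\max\{A+1,\max_{S^{n-1}}\phi_\infty\}$, and define smooth functions on the sphere by
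$$b_0=M\big(\Lambda(1-\theta\cdot e)-1\big),\qquad b_\sigma=\varepsilon(\sigma)\chi(\tau-\sigma)\quad(\sigma\ge1),$$
and $b_\sigma=(1-\sigma)b_0+\sigma b_1$ for $0<\sigma<1$. For $\sigma\ge1$ they decrease uniformly to zero. Write $\hat b_\sigma(y)=|y|^2b_\sigma(y/|y|)$. We claim that
$$\nabla\hat b_\sigma(\theta)\notin\partial\phi_\infty(\theta)\qquad\forall\sigma\ge0,\ \theta\in S^{n-1}.\tag{12}$$

If not, Euler's identity gives $b_\sigma(\theta)=\phi_\infty(\theta)$. Let $\bar\sigma=\max\{\sigma,1\}$. Where $\tau\le\bar\sigma$ we have $b_\sigma\le0<\phi_\infty$. Where $\tau\ge\bar\sigma+1$ we have $b_\sigma>\phi_\infty$. In between, the spherical gradient of $b_\sigma$ equals $c\,\nabla\tau$ with $c\ge b_\sigma$. So (11) yields $|\nabla\hat b_\sigma(\theta)|>L$, a contradiction.

*Step 3: gluing along the radius.* Put $\kappa=1-1/\Lambda$ and $s=e\cdot y/|y|$. A direct computation gives
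$$-\nabla\hat b_0(y)\cdot e=M\Lambda|y|(1+s^2-2\kappa s)\ge M|y|.$$
Choose $\rho\in C_c^\infty(\mathbb R^n)$ with $\nabla\rho\cdot e\ge-1$ everywhere and $\nabla\rho\cdot e\ge A+2$ on $\{|y|\le A+3\}$.

By (10), (12) and compactness, for each integer $i\ge1$ there are $\delta_i>0$ and $R_i\ge1/\delta_i$ such that
$$|\eta-\nabla\hat b_\sigma(y)|\ge3\delta_i|y|\quad\text{if }\ 0\le\sigma\le i,\ |y|\ge R_i,\ \eta\in\partial\phi(y).$$
We take the $R_i$ so large that $\rho=0$ near $\{|y|\ge R_i\}$.

Since $\int_1^\infty dr/r=+\infty$, there is a smooth, nondecreasing, unbounded function $\sigma(r)$ which vanishes near $r=0$, equals $1$ on some nondegenerate interval, and satisfies
$$r\ge R_i,\qquad r\,\Big|\frac\partial{\partial r}b_{\sigma(r)}\Big|\le\delta_i\qquad\text{whenever }i-1<\sigma(r)\le i.$$
Define
$$j(y)=-\hat b_{\sigma(|y|)}(y)-\sqrt{1+|y|^2}+\rho(y).$$

Let $\eta\in\partial\phi(y)$. If $\sigma(|y|)=0$, then
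$$(\eta+\nabla j(y))\cdot e\ge|y|-A-1+\nabla\rho(y)\cdot e\ge1.$$
If $i-1<\sigma(|y|)\le i$, then $|\eta+\nabla j(y)|\ge\delta_i|y|$. The function $j$ is $C^1$, and it is smooth away from the origin. A small $C^1$ change near the origin makes it smooth and keeps $\eta+\nabla j\ne0$. By $(\mathrm i_2)$, problem $(\mathrm P_J)$ with $J=j\circ P$ has no solution.

It remains to check admissibility. Since $b_\sigma$ decreases uniformly to zero for $\sigma\ge1$, we have $j=o(|y|^2)$ and, for large $|y|$,
$$j(y)\le-|y|,\qquad2j(y)-y\cdot\nabla j(y)\le-|y|.$$
By (9), $Pv\ne0$ whenever $v\ne0$ and $q(v)\le0$. This gives $(\mathrm j_2)$ and $(\mathrm j_3)$. Condition $(\mathrm j_1)$ holds because $P$ has finite rank. □

We return to the inequality of [22]. Given $g:\mathbb R\to\mathbb R$, put $G(t)=\int_0^tg(s)\,ds$ and $\mathcal G(u)=\int_\Omega G(u)\,dx$. Assume that

$(\mathrm g_1)$ $g$ is measurable;

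$(\mathrm g_2)$ $|g(t)|\le a(1+|t|^{p-1})$ for some $a>0$ and $p\in\,]2,2N/(N-2)]$;

$(\mathrm g_3)$ $\limsup_{|t|\to+\infty}G(t)/t^2<+\infty$;

$(\mathrm g_4)$ $H(t):=\min_{z\in\partial G(t)}\big(zt-2G(t)\big)\to+\infty$ as $|t|\to+\infty$.

In [22] these are accompanied by a smallness condition on $a$, a lower bound on $G$, and the requirement that $K$ contain the span of the first eigenfunctions. We replace all three by the condition on $\Sigma$.

**Theorem 4.2** *Let $(\mathrm g_1)$–$(\mathrm g_4)$ hold, let $\lambda\in\mathbb R$, and let $K\ni0$ be closed and convex. Then the limits $a_\pm=\lim_{t\to\pm\infty}2G(t)/t^2$ exist and are finite. If the set $\Sigma$ corresponding to $\alpha=\lambda-a_+$ and $\beta=\lambda-a_-$ does not have trivial shape, there is $u\in K$ such that*
$$\int_\Omega\nabla u\cdot\nabla(v-u)\,dx-\lambda\int_\Omega u(v-u)\,dx+\mathcal G^0(u;v-u)\ge0\quad\forall v\in K.$$

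*Proof* For almost every $t>0$ we have $(G(t)/t^2)'\ge H(t)/t^3$. By $(\mathrm g_3)$ and $(\mathrm g_4)$, the limit $a_+$ exists and is finite. Integration from $t$ to $+\infty$ gives
$$G(t)-\tfrac12a_+t^2\le-\tfrac12\inf_{s\ge t}H(s).$$
The same argument works for $t<0$. Hence
$$G_*(t)=G(t)-\tfrac12a_+(t^+)^2-\tfrac12a_-(t^-)^2$$
is $o(t^2)$ and tends to $-\infty$ as $|t|\to+\infty$. Moreover $2G_*(t)+G_*^0(t;-t)=-H(t)$.

Our inequality is $(\mathrm P_J)$ with $J(u)=\int_\Omega G_*(u)\,dx$, so it suffices to show that $J$ is admissible. Condition $(\mathrm j_2)$ is clear. Recall from [11, Sect. 2.7] that $J^0(u;v)\le\int_\Omega G_*^0(u;v)\,dx$. Since $G_*$ and $-H$ are bounded above and tend to $-\infty$, Fatou's lemma gives $(\mathrm j_3)$.

For $(\mathrm j_1)$, let $u_k\rightharpoonup u$. There is $c>0$ such that $zt\ge-c(1+t^2)$ for all $z\in\partial G_*(t)$. Where $|u_k|\ge1+|u|$, the sign of $u-u_k$ is opposite to that of $u_k$, so
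$$G_*^0(u_k;u-u_k)\le2c\,|u_k|\,|u-u_k|.$$
The right side tends to zero in $L^1(\Omega)$. On the remaining set, $|G_*^0(u_k;u-u_k)|$ is dominated by a multiple of $1+|u|^p$ and tends to zero in measure. Dominated convergence yields $(\mathrm j_1)$, and Theorem 4.1 applies. □

*Remark 4.1* Suppose, in addition to $(\mathrm g_1)$–$(\mathrm g_4)$, that $g(t)+\mu t$ is nondecreasing for some $\mu$ and that (7) holds. Then the energy of the last inequality satisfies $(\mathrm a_1)$, $(\mathrm a_2)$ and (C), whatever the shape of $\Sigma$. Theorem 3.1 thus determines, within a factor two, how large a perturbation keeping (C) must be to destroy all its solutions.

The classical saddle geometry is a special case of Theorem 4.1. If $K$ contains a nonzero finite dimensional subspace on which $q\le0$, and $q$ is positive away from zero on a closed complement, then $\Sigma$ retracts onto a sphere. The last example shows that much more can occur, and that shape cannot be replaced by contractibility.

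*Example 4.1* Let $m\ge2$ and $\alpha=\beta=\lambda>\lambda_m$, and let $Z$ be any compact subset of $S^{m-1}$. Choose a smooth $\chi\ge0$ on $S^{m-1}$ vanishing exactly on $Z$. For small $\epsilon>0$, the function $d(x)=|x|(1+\epsilon\chi(x/|x|))$ is convex on $\mathbb R^m$.

Normalize the first $m$ eigenfunctions by $q(e_i)=-1$. Take an eigenfunction $e_0$ with $q(e_0)=1$, and let $X'$ be the closed span of the eigenfunctions that come after it. The closed convex cone
$$K=\Big\{\sum_{i=1}^mx_ie_i+te_0+z:\ t\ge d(x),\ z\in X'\Big\}$$
satisfies (7). On it $q=t^2-|x|^2+q(z)$, so $\Sigma$ is homeomorphic to $Z$.

Take $m=3$. If $Z$ is the Warsaw circle, all homotopy groups and all reduced singular homology groups of $\Sigma$ vanish. Yet $\Sigma$ has the shape of a circle, so $(\mathrm P_J)$ is solvable for every admissible $J$. If $Z$ is the closed topologist's sine curve, then $\Sigma$ is not even path connected. Yet it has trivial shape, so $(\mathrm P_J)$ has no solution for some admissible $J$.

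## References

1. Adly, S., Goeleven, D., Théra, M.: Recession mappings and noncoercive variational inequalities. Nonlinear Anal. **26**, 1573–1603 (1996)
2. Amann, H.: Saddle points and multiple solutions of differential equations. Math. Z. **169**, 127–166 (1979)
3. Ambrosetti, A., Rabinowitz, P.H.: Dual variational methods in critical point theory and applications. J. Funct. Anal. **14**, 349–381 (1973)
4. Azagra, D.: Global and fine approximation of convex functions. Proc. Lond. Math. Soc. **107**, 799–824 (2013)
5. Azagra, D., Cepedello Boiso, M.: Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds. Duke Math. J. **124**, 47–66 (2004)
6. Bartolo, P., Benci, V., Fortunato, D.: Abstract critical point theorems and applications to some nonlinear problems with "strong" resonance at infinity. Nonlinear Anal. **7**, 981–1012 (1983)
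7. Bartsch, T., Li, S.: Critical point theory for asymptotically quadratic functionals and applications to problems with resonance. Nonlinear Anal. **28**, 419–441 (1997)
8. Bauer, U., Lange, C., Wardetzky, M.: Optimal topological simplification of discrete functions on surfaces. Discrete Comput. Geom. **47**, 347–377 (2012)
9. Browder, W., Levine, J., Livesay, G.R.: Finding a boundary for an open manifold. Am. J. Math. **87**, 1017–1028 (1965)
10. Chang, K.-C.: Variational methods for non-differentiable functionals and their applications to partial differential equations. J. Math. Anal. Appl. **80**, 102–129 (1981)
11. Clarke, F.H.: Optimization and Nonsmooth Analysis. SIAM, Philadelphia (1990)
12. Costa, D.G., Magalhães, C.A.: Variational elliptic problems which are nonquadratic at infinity. Nonlinear Anal. **23**, 1401–1412 (1994)
13. Dancer, E.N.: Remarks on jumping nonlinearities. In: Topics in Nonlinear Analysis, pp. 101–116. Birkhäuser, Basel (1999)
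14. Daverman, R.J., Venema, G.A.: Embeddings in Manifolds. Amer. Math. Soc., Providence (2009)
15. Degiovanni, M., Lancelotti, S.: Perturbations of even nonsmooth functionals. Differ. Integral Equ. **8**, 981–992 (1995)
16. Degiovanni, M., Marzocchi, M.: A critical point theory for nonsmooth functionals. Ann. Mat. Pura Appl. **167**, 73–100 (1994)
17. Ghoussoub, N.: A min-max principle with a relaxed boundary condition. Proc. Am. Math. Soc. **117**, 439–447 (1993)
18. Greene, R.E., Wu, H.: $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. Ann. Sci. École Norm. Sup. **12**, 47–84 (1979)
19. Kervaire, M.: Le théorème de Barden–Mazur–Stallings. Comment. Math. Helv. **40**, 31–42 (1965)
20. Lanari, E., Scoccola, L.: Rectification of interleavings and a persistent Whitehead theorem. Algebr. Geom. Topol. **23**, 803–832 (2023)
21. Lancelotti, S.: Nontrivial solutions of variational inequalities. The degenerate case. Topol. Methods Nonlinear Anal. **18**, 303–319 (2001)
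22. Livrea, R., Molica Bisci, G.: Some remarks on nonsmooth critical point theory. J. Glob. Optim. **37**, 245–261 (2007)
23. McMillan, D.R.: A criterion for cellularity in a manifold. Ann. Math. **79**, 327–337 (1964)
24. Milnor, J.: Whitehead torsion. Bull. Am. Math. Soc. **72**, 358–426 (1966)
25. Motreanu, D., Panagiotopoulos, P.D.: Minimax Theorems and Qualitative Properties of the Solutions of Hemivariational Inequalities. Kluwer, Dordrecht (1999)
26. Newman, M.H.A.: Boundaries of ULC sets in Euclidean $n$-space. Proc. Natl. Acad. Sci. USA **34**, 193–196 (1948)
27. Perera, K., Schechter, M.: Double resonance problems with respect to the Fučík spectrum. Indiana Univ. Math. J. **52**, 1–17 (2003)
28. Reineck, J.F.: Continuation to the minimal number of critical points in gradient flows. Duke Math. J. **68**, 185–194 (1992)
29. Rourke, C.P., Sanderson, B.J.: Introduction to Piecewise-Linear Topology. Springer, Berlin (1972)
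30. Smale, S.: On the structure of manifolds. Am. J. Math. **84**, 387–399 (1962)
31. Stallings, J.: The piecewise-linear structure of Euclidean space. Proc. Camb. Philos. Soc. **58**, 481–488 (1962)
32. Szulkin, A.: Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems. Ann. Inst. H. Poincaré Anal. Non Linéaire **3**, 77–109 (1986)
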